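\documentclass[12pt, reqno]{elsarticle}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{The Phase Transition and the Critical Weight of Look Ahead Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Look ahead thresholding, introduced by Ashbrock, consults the measurements when it decides which $s$ entries of a vector to keep. In experiments it beats hard thresholding for weights $\eta$ well beyond the reach of the existing theory, and the best weight was left open. We settle both matters for $m\times d$ Gaussian matrices scaled to norm one, as $m/d\to0$. First we find the exact phase transition for convergence from every starting point. It moves from $m=(2sd^2\log(d/s))^{1/3}$ for hard thresholding to $m=(\frac12 sd\log(d/s))^{1/2}$ for the best weights, which we identify. We then show that the algorithm started at the origin has a critical weight $\eta_c=\frac18(d/m)^{3/2}$. Below it, recovery can fail with order $\sqrt{sd}$ measurements. Above it, about $s\log^3d$ measurements recover every $(1-\gamma)s$-sparse signal of polynomial dynamic range.
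\end{abstract}

\maketitle

\section{Introduction}

A signal with few non-zero entries is determined by far fewer measurements than its dimension would suggest. Compressed sensing turns this observation into algorithms. Given an $m\times d$ matrix $A$ and the measurements $y=Ax^*$ of a sparse vector $x^*$, the task is to find $x^*$, and an algorithm is judged largely by how small $m$ can be.

Iterative hard thresholding (IHT) \cite{BD08,BD09} is among the simplest of these algorithms. After each gradient step it keeps the $s$ largest entries, a choice in which $A$ and $y$ play no part. Ashbrock \cite{Ashbrock} asked whether a rule that uses them can do better, and proposed Iterative Look Ahead Thresholding (ILAT). Its rule has a weight $\eta\ge0$, and $\eta=0$ gives IHT. The convergence theorem in \cite{Ashbrock} covers $\eta\le1$ and gets weaker as $\eta$ grows. The experiments there, run on Gaussian matrices scaled to norm one, show an improvement over a much wider range of weights. That paper ends with two questions. Why do large weights help, and which weight is best for given $d$, $m$ and $s$?

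We answer both questions for the same algorithm and the same matrices, in the limit $m/d\to0$. The natural unit for the weight turns out to be $\eta_c=\frac18(d/m)^{3/2}$. Our first result is a sharp phase transition. Put $b=\eta/\eta_c$ and $\delta=m/d$. For weights up to nearly $(d/m)^2$, ILAT recovers the signals on a given support from every starting point when
\begin{align*}
\frac{s\log(d/s)}{m}<\frac{\delta(\delta+b)}{1+\sqrt{1+b^2/4}},
\end{align*}
and for every weight it has a false fixed point when the inequality is reversed. The right side increases with $b$ and then levels off. Thus IHT needs $(2sd^2\log(d/s))^{1/3}$ measurements, while the best weights need $(\frac12sd\log(d/s))^{1/2}$.

Our second result shows a much larger gain when the algorithm starts at the origin, as it does in \cite{Ashbrock}. Above $\eta_c$, the rule expels wrong coordinates before they can settle. If the thresholding level is slightly larger than the sparsity, then about $s\log^3d$ measurements suffice for all signals of polynomial dynamic range. Below $\eta_c$, and for $s$ up to a small power of $d$, the same guarantee fails with order $\sqrt{sd\log d}$ measurements. Changing only the thresholding rule therefore takes the dependence on $d$ from polynomial to polylogarithmic.

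These results compare thresholding rules for one fixed gradient step. A longer step is a separate remedy, and with it IHT needs only $O(s\log(d/s))$ measurements \cite{BD09,BD10}. We finish by showing that a variant of the look ahead rule reaches this order with the original step.

Section \ref{background} describes the algorithm and puts it in a convenient form. Section \ref{transition} proves the phase transition, and Section \ref{critical} establishes the critical weight. The variant is treated in Section \ref{variant}.

\section{Background Information}\label{background}

We write $P_\Omega x$ or $x_\Omega$ for the restriction of a vector to the coordinates in $\Omega$, and $Q_\Omega$ for a principal submatrix. The Euclidean and operator norms are both written $\|\cdot\|$, and $\|w\|_{(s)}$ is the Euclidean norm of the $s$ largest entries of $w$ in magnitude. Absolute values and maxima of vectors are taken entrywise. The \emph{dynamic range} of a vector is the ratio of its largest and smallest non-zero magnitudes.

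\subsection{Hard and Look Ahead Thresholding}

Let $f(x)=\|y-Ax\|^2$. From an $s$-sparse point $x^0$, ILAT computes for $t\ge1$
\begin{align}
a^t&=x^{t-1}+A^*(y-Ax^{t-1}),\nonumber\\
\sigma^t_i&=(a^t_i)^2-2\eta\,a^t_i\,\partial_if(a^t),\label{ILAT}\\
x^t&=P_{\Omega_t}a^t,\nonumber
\end{align}
where $\Omega_t$ indexes the $s$ largest \emph{scores} $\sigma^t_i$. Ties may be broken in any way. Equivalently, $x^t$ is the restriction of $a^t$ to $s$ coordinates that lies nearest to the look ahead point $a^t-\eta\nabla f(a^t)$ \cite{Ashbrock}.

For IHT with Gaussian matrices, sufficient conditions for recovery were derived from restricted isometry bounds in \cite{BCTT}. Cartis and Thompson \cite{CT} improved them by studying the fixed points of the iteration. Theirs is the closest earlier analysis, and we borrow from it the idea of comparing the wrong entries of a least squares solution with the missing ones. The best rules that ignore the measurements were determined by Liu and Barber \cite{LB}, in a worst-case model that allows shrinkage. Zhao \cite{Zhao} studied a rule that does use the measurements, by minimizing the residual directly. None of these analyses applies to \eqref{ILAT} with a large weight, where we have no cost function that decreases at every step.

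\subsection{A Normal Form for the Iteration}

Throughout, $A=B/\|B\|$, where $B$ is $m\times d$ with i.i.d. standard Gaussian entries. The numbers $m$, $s$ and $\eta$ depend on $d$, and $d\to\infty$. Except in Section \ref{variant} we assume
\begin{align}
\delta=m/d\to0,\qquad s\log^3d=o(m).\label{regime}
\end{align}
We abbreviate
\begin{align*}
L=\log(d/s),\qquad \kappa=\sqrt{L/m},\qquad \epsilon=\kappa\sqrt s,
\end{align*}
so that $L\to\infty$ and $\epsilon\log d\to0$. We fix $\gamma\in(0,1/2]$. The positive constants $c,C$ are absolute, and $c_\gamma,C_\gamma$ depend on $\gamma$. ``With high probability'' means with probability tending to one. All $o(\cdot)$ terms are uniform over signals, starting points and iterations.

\begin{definition}
The \emph{critical weight}, the \emph{relative weight} and the \emph{sampling ratio} are
\begin{align*}
\eta_c=\frac18\Big(\frac dm\Big)^{3/2},\qquad b=\frac{\eta}{\eta_c},\qquad
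\rho=\frac{m}{sL}\cdot\frac{\delta(\delta+b)}{1+\sqrt{1+b^2/4}}.
\end{align*}
\end{definition}

Put $\Pi=A^*A$, $\mu=\tr(\Pi)/d$ and $\omega=\tr(\Pi-\Pi^2)/d$, and define
\begin{align*}
G=\Pi/\mu,\qquad H=(\Pi-\Pi^2)/\omega,\qquad D=H-G,\qquad\lambda=4\eta\omega.
\end{align*}
Both $G$ and $H$ are positive semidefinite with trace $d$. If $h^t=x^*-x^t$ is the error, then $\nabla f(a^t)=-2\omega Hh^{t-1}$. So \eqref{ILAT} reads
\begin{align}
a^t=x^{t-1}+\mu Gh^{t-1},\qquad \sigma^t_i=a^t_i\big(a^t_i+\lambda(Hh^{t-1})_i\big).\label{normal}
\end{align}

\begin{lemma}\label{spectrum}
With high probability $\mu=(1+o(1))\delta$, $\lambda=(1+o(1))b$, $\|G\|,\|H\|\le3/\delta$, and
\begin{align*}
\Sigma:=\frac\delta d\begin{pmatrix}\tr G^2&\tr GD\\ \tr GD&\tr D^2\end{pmatrix}=\diag(1,1/4)+o(1).
\end{align*}
\end{lemma}

\begin{proof}
Write the eigenvalues of $BB^*$ as $d(1+\sqrt\delta w_k)$. When $m\to\infty$ and $\delta\to0$, the empirical law of the $w_k$ tends to the semicircle law on $[-2,2]$ \cite{BY}. The singular values of $B$ lie within $\sqrt m+u$ of $\sqrt d$ with probability at least $1-2e^{-u^2/2}$ \cite{DS}, so $|w_k|\le2+o(1)$. Hence the maximum, mean and variance of the $w_k$ tend to $2$, $0$ and $1$.

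The non-zero eigenvalues of $\Pi$ are therefore $1-\sqrt\delta(2-w_k+o(1))$. This gives $\mu\sim\delta$ and $\omega\sim2\delta^{3/2}$. The corresponding eigenvalues of $\delta G$ and $\delta D$ are $1+o(1)$ and $-w_k/2+o(1)$, and the claims follow.
\end{proof}

From now on we condition on a spectrum with these properties. The law of $\Pi$ remains invariant under orthogonal conjugation. We also set
\begin{align}
\theta=\mu^2+\lambda\mu,\qquad \Lambda=\frac{1+\sqrt{1+\lambda^2/4}}2,\qquad\text{so that}\qquad
\rho=(1+o(1))\frac{\theta}{2\Lambda\epsilon^2}.\label{theta}
\end{align}
Here $\Lambda$ is the top eigenvalue of $\left(\begin{smallmatrix}1&\lambda/4\\ \lambda/4&0\end{smallmatrix}\right)$, and it is comparable to $1+\lambda$.

It helps to read \eqref{normal} once with $G=H=I$. A missing coordinate of the signal then has score $\theta(x^*_i)^2$, so $\theta$ measures how easily it enters. A wrong coordinate $j$ has score about $(1-\lambda)x_j^2$, which changes sign at $\lambda=1$. The first effect produces the phase transition and the second produces the critical weight.

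\section{Iterative Look Ahead Thresholding Has a Sharp Phase Transition}\label{transition}

In this section we show that convergence from every starting point sets in at $\rho=1$. We first collect what we need about the random matrices.

\subsection{Technical Lemmas}

\begin{lemma}\label{RIP}
With high probability, each $Q\in\{G,H,\delta G^2,\delta GD,\delta D^2\}$ satisfies
\begin{align*}
\Big\|Q_U-\frac{\tr Q}{d}I\Big\|\le C\sqrt{\frac{n\log(ed/n)}m}\qquad\text{whenever }|U|\le n\le4s.
\end{align*}
In particular, $\|Ew\|_{(s)}\le C\epsilon\|w\|$ for $E\in\{G-I,H-I\}$ and all $3s$-sparse $w$.
\end{lemma}

\begin{proof}
Each $Q$ has at most $m$ non-zero eigenvalues $q_k$, and $|q_k|\le Cd/m$. For a fixed unit vector $v$, the form $\langle v,Qv\rangle$ is distributed as $\sum_kq_kz_k^2/\|z\|^2$ with $z$ standard Gaussian in $\mathbb R^d$. Bernstein's inequality, applied to the numerator and the denominator, shows that it deviates from $\tr(Q)/d$ by more than $u\le1$ with probability at most $4e^{-cmu^2}$. Take a union bound over $n$, over the sets $U$ of size $n$, and over a $1/4$-net of size $9^n$ in each unit sphere.
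\end{proof}

We work on this event from here on. An iteration moves the point by only a fraction $\mu$ of the error, so we will have to control many iterations at once. The next lemma does this at no cost in their number. Its proof is the classical dyadic argument for triangular truncation \cite{KP}.

\begin{lemma}\label{maximal}
Let $w$ be $s$-sparse and let $w^t_i=c^t_iw_i$ for finitely many $t$. Suppose the $c^t_i\in[0,1]$ are all non-decreasing in $t$, or all non-increasing. Then for $E\in\{G-I,H-I\}$,
\begin{align*}
\big\|\max_t|Ew^t|\big\|_{(s)}\le C\epsilon\|w\|.
\end{align*}
\end{lemma}

\begin{proof}
Since $c^t_i=\int_0^1\mathbf 1\{c^t_i>u\}\,du$, we may assume that $w^t=P_{U_t}w$ for nested sets $U_t\subset\supp w$. Fix $s$ rows, and let $t(i)$ attain the maximum in row $i$. List the columns in $\supp w$ so that every $U_t$ is an initial segment, and insert row $i$ into the list just after $U_{t(i)}$. We must bound the norm of the matrix that keeps $E_{ij}$ when column $j$ precedes row $i$ and is zero otherwise.

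Bisect the list repeatedly. Each kept pair is separated at exactly one level. The pairs separated at level $r$ form submatrices of $E$ on disjoint rows and disjoint columns, each involving at most $2^{2-r}s$ indices. By Lemma \ref{RIP}, the total norm is at most $C\sum_{r\ge0}\sqrt{2^{-r}s(L+r+1)/m}\le C\epsilon$.
\end{proof}

For sharp constants we need the joint law of the off-diagonal entries of $G$ and $D$. Put $R=(\Sigma-\diag(\delta,0))^{1/2}$, so that $R=\diag(1,1/2)+o(1)$.

\begin{lemma}\label{gaussian}
Let $V$ be a fixed $d\times n$ matrix with orthonormal columns and at most $s$ non-zero rows, and let $P^\perp=I-VV^*$. There is a $d\times2n$ standard Gaussian matrix $\Gamma$ such that
\begin{align*}
P^\perp[GV,\ DV]=m^{-1/2}P^\perp\Gamma\,(R\otimes I_n+O(\epsilon)),
\end{align*}
outside a further event of probability $2e^{-csL/\delta}$. The error is in operator norm. Given $GV$, $DV$ and $\Gamma$, the law of $\Pi$ is invariant under conjugation by orthogonal maps that fix the columns of $V$ and $P^\perp\Gamma$.
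\end{lemma}

\begin{proof}
Call the left side $Y$. Lemma \ref{RIP} gives $\delta Y^*Y=R^2\otimes I_n+O(\epsilon)$. By invariance, $Y=U(Y^*Y)^{1/2}$, where $U$ is a uniformly random orthonormal frame in the range of $P^\perp$. Let $\mathcal W$ be an independent $2n\times2n$ Wishart matrix with $d-n$ degrees of freedom. Define $P^\perp\Gamma=U\mathcal W^{1/2}$ and draw $V^*\Gamma$ independently. Then $\Gamma$ is standard Gaussian and $Y=P^\perp\Gamma\,\mathcal W^{-1/2}(Y^*Y)^{1/2}$. The singular value bound of \cite{DS} gives $\mathcal W/d=I+O(\epsilon)$ except with probability $2e^{-cd\epsilon^2}$, and $d\epsilon^2=sL/\delta$. The maps in the last claim fix $V$, $GV$ and $DV$, so they preserve the conditional law.
\end{proof}

These exceptional events survive a union bound over $e^{O(sL)}$ choices of $V$. We will use this without further comment.

\begin{lemma}\label{extremes}
Fix a set $S$ of size $s$. With high probability the following hold.
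\begin{enumerate}
\item For every $v$ supported in $S$ and every $F\subset S^c$ with $|F|\le s$,
\begin{align}
\sum_{j\in F}(Gv)_j\big((Gv)_j+\lambda(Dv)_j\big)\le(2+o(1))\Lambda\epsilon^2\|v\|^2.\label{trapbound}
\end{align}
With $4$ in place of $2$, this holds for all $S$ at once.
\item For every $s$-sparse unit vector $v$, at least $3s$ indices $j\notin\supp v$ have both $(Gv)_j\ge\kappa/4$ and $(Hv)_j\ge\kappa/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a $1/L$-net of the unit sphere of $\mathbb R^S$, of size $(3L)^s=e^{o(sL)}$, and apply Lemma \ref{gaussian} to each net point $v$. For $j\notin S$ the summand in \eqref{trapbound} is
\begin{align}
\frac1m\,\Gamma_j\left[\begin{pmatrix}1&\lambda/4\\ \lambda/4&0\end{pmatrix}+o(\Lambda)\right]\Gamma_j^*,\label{form}
\end{align}
where $\Gamma_j$ is row $j$. This is at most $(1+o(1))\Lambda\|\Gamma_j\|^2/m$. Now $\mathbb P(\chi^2_{2s}\ge2su)\le(ue^{1-u})^s$ for $u\ge1$, and there are $e^{(1+o(1))sL}$ sets of size $s$. So $\sum_F\|\Gamma_j\|^2\le(2+o(1))sL$ for all $F$ and all net points. A further union bound over $S$ doubles the constant. By Lemma \ref{RIP}, leaving the net costs $O(\Lambda\epsilon^2/L)$.

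For the second claim, the event that $\Gamma_{j1}\in[\sqrt L,\sqrt L+1]$ and $|\Gamma_{j2}|\le1$ has probability at least $e^{-2L/3}$. It occurs for at least $4s$ indices outside $S$, except with probability $\exp(-cse^{L/3})$, which allows a union bound over all $S$ and all net points. These indices have $(Gv)_j,(Hv)_j\ge\kappa/2$. Leaving the net changes $(G-I)v$ and $(H-I)v$ by $o(\epsilon)$ in the norm $\|\cdot\|_{(s)}$, so fewer than $s$ of the indices are lost.
\end{proof}

\subsection{Convergence Above the Transition}\label{above}

Consider $T$ consecutive iterations, starting from $x^0$ supported in a set $\Omega_0$ of size $s$. Let $S\supset\supp x^*$ have size at most $s$. We measure the interference between coordinates by
\begin{align*}
p^t=(G-I)h^t,\quad q^t=(H-I)h^t,\quad \nu=\max_{0\le t\le T}\max(|p^t|,|q^t|),\quad\beta=\|\nu\|_{(s)}.
\end{align*}
Let $Z$ be the set of $i\in S$ that are absent from at least one of $\Omega_0,\dots,\Omega_T$. Put
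\begin{align*}
X=\|x^*_Z\|,\qquad N=\|h^0\|+X,\qquad J=\mu T,\qquad\phi_n=1-(1-\mu)^n.
\end{align*}
If $i$ belongs to $\Omega_{u+1},\dots,\Omega_{t-1}$, then \eqref{normal} gives
\begin{align}
x^*_i-a^t_i=(1-\mu)^{t-u}h^u_i-\mu\sum_{n=u}^{t-1}(1-\mu)^{t-1-n}p^n_i.\label{flow}
\end{align}
The last term has magnitude at most $\phi_{t-u}\nu_i$, and the left side equals $h^t_i$ if also $i\in\Omega_t$.

\begin{lemma}\label{window}
Suppose $J\ge1$ and $\epsilon J\le c$. However the sets $\Omega_t$ of size $s$ are chosen, for $t\le T$ we have
\begin{align*}
\|h^t\|\le(1-\mu)^t\|h^0\|+X+2\beta,\qquad\beta\le C\epsilon JN.
\end{align*}
\end{lemma}

\begin{proof}
An absent coordinate has $h_i=x^*_i$. So \eqref{flow} gives $|h^t|\le(1-\mu)^t|h^0|+|x^*_Z|+\nu$, and the first bound follows because $h^t$ is $2s$-sparse. Next,
\begin{align*}
h^t=h^0+(I-P_{\Omega_0\cap\dots\cap\Omega_t})x^0-\mu\sum_{u=1}^tP_{\Omega_u\cap\dots\cap\Omega_t}Gh^{u-1}.
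\end{align*}
Lemma \ref{maximal} applies to each term separately. The second term has norm at most $N$, and $\|P_{\Omega_u}Gh^{u-1}\|\le2(N+2\beta)$. Hence $\beta\le C\epsilon(N+J(N+2\beta))$, and we absorb $\beta$ on the left.
\end{proof}

We next bound how much swapping can occur. A \emph{visit} of $i$ is a maximal run of consecutive times in $\{1,\dots,T\}$ at which $i$ is selected, preceded by a time at which it is absent. It is \emph{completed} if it ends before $T$, and \emph{short} if it is completed and has length at most $1/(10\mu)$. An \emph{entry score} is the score at the first time of a visit. An \emph{exit score} is a score $\sigma^t_i$ with $i\in\Omega_{t-1}\setminus\Omega_t$. Coordinate $i$ is \emph{clean} if $|x^*_i|>100\nu_i$.

We say $i$ has \emph{age} $n$ at time $t$ if its last absence before $t$ was at time $t-n$. In that case \eqref{flow} gives
\begin{align}
|a^t_i-\phi_nx^*_i|\le\phi_n\nu_i,\qquad
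|(Hh^{t-1})_i-(1-\phi_{n-1})x^*_i|\le(1+\phi_{n-1})\nu_i.\label{age}
\end{align}
At age one the score is therefore at most $\theta(|x^*_i|+\nu_i)^2$. For a clean coordinate it is also at least $\theta(|x^*_i|-\nu_i)^2$.

\begin{lemma}\label{swaps}
Let $W$ be the sum of the positive parts of all entry scores. The positive parts of the exit scores sum to at most $W$. A short visit of length $l$ by a clean coordinate $i$ has exit score at least $0.8(l+1)\theta(x^*_i)^2$. Finally,
\begin{align*}
W\le C\theta(T\beta^2+JX^2).
\end{align*}
\end{lemma}

\begin{proof}
At each time as many coordinates enter as leave, and those that enter score at least as high. This is the first claim. At the exit from a short visit the age is $n=l+1$, and we have $\phi_n\ge0.95n\mu$ and $1-\phi_{n-1}\ge0.9$. Substituting into \eqref{age} gives the second claim.

A clean coordinate has entry score at most $1.03\,\theta(x^*_i)^2$. For a short visit this is at most $2/3$ of the exit score, so such visits contribute at most $2W/3$ to $W$. A clean coordinate has at most $10J+1$ other visits, and these contribute at most $C\theta JX^2$ in total. The coordinates that are not clean contribute at most $C\theta\beta^2$ at each time. Rearranging completes the proof.
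\end{proof}

With a large weight, a coordinate that overshoots its target can be discarded, and this may increase the error. To allow for it we use the potential
\begin{align*}
\Phi(x)=\|x^*-x\|+\lambda\|\chi(x)\|,\qquad \chi(x)_i=\big(\sign(x^*_i)(x_i-x^*_i)\big)_+.
\end{align*}

\begin{lemma}\label{contraction}
Suppose that $|S|=s$, $\rho\ge1$ and $\eta\le(d/m)^{2-\gamma}$. Suppose also that the left side of \eqref{trapbound} is always at most $(1-\gamma/4)\theta\|v\|^2$. Let $T_0=\lceil2\mu^{-1}\log(1/\mu)\rceil$ and $T=4T_0$. Then, for large $d$,
\begin{align*}
\Phi(x^T)\le(1-c_\gamma)\Phi(x^0),\qquad \max_{t\le T}\|h^t\|\le4\Phi(x^0).
\end{align*}
\end{lemma}

\begin{proof}
By scaling assume $\Phi(x^0)=1$. The hypotheses and \eqref{theta} give
\begin{align*}
(1+\lambda)\epsilon^2\le C\theta,\qquad\epsilon^2\le C\mu,\qquad1+\lambda\le C\mu^{\gamma-1/2}.
\end{align*}
Also $J\le C\log(1/\mu)$ and $(1-\mu)^{T_0}\le\mu^2$. Lemmas \ref{window} and \ref{swaps} now yield
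\begin{align}
\beta\le C\sqrt\mu JN,\qquad(1+\lambda)\beta=o(N),\qquad W\le C\theta J^3N^2=o(N^2).\label{small}
\end{align}

\emph{Step 1: little of the signal is lost.} Suppose $i\in Z\cap\Omega_0$ first leaves at time $t$, and take $x^*_i>0$ by symmetry. By \eqref{flow}, both factors of $\sigma^t_i$ in \eqref{normal} are at least
\begin{align*}
x^*_i-(1-\mu)^{t-1}\big(|h^0_i|+\lambda\chi(x^0)_i\big)-(1+2\lambda)\nu_i.
\end{align*}
Therefore
\begin{align}
|x^*_i|\le(1-\mu)^{t-1}\big(|h^0_i|+\lambda\chi(x^0)_i\big)+(1+2\lambda)\nu_i+\sqrt{(\sigma^t_i)_+}.\label{firstexit}
\end{align}
For $i\in Z\setminus\Omega_0$ we have $x^*_i=h^0_i$. Taking norms and using \eqref{small}, we get $X\le1+o(N)$. Hence $X\le1+o(1)$ and $N\le3$, and Lemma \ref{window} gives the second claim.

\emph{Step 2: a dichotomy.} Fix a small $\zeta\le1/100$, to be chosen in terms of $\gamma$. Let $P$ be the set of $i\in Z$ that are selected at all times in $[3T_0,T]$. By \eqref{flow},
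\begin{align*}
\|h^T\|\le\|x^*_{Z\setminus P}\|+o(1),\qquad\lambda\|\chi(x^T)\|\le\lambda(\mu^2+\beta)=o(1).
\end{align*}
This proves the lemma if $X\le1/2$ or $\|x^*_P\|\ge\zeta$. We assume that neither holds and derive a contradiction. Put $v=x^*_Z$.

\emph{Step 3: the error stays near $v$.} Form $Z'$ by removing four kinds of coordinates from $Z$:
\begin{enumerate}
\item those in $P$;
\item those with $|x^*_i|\le(1+\lambda)\nu_i/\zeta$;
\item those in $\Omega_0$ that first leave after time $T_0$;
\item any others that have a completed visit which is not short.
\end{enumerate}
On the second kind $x^*$ has norm $o(1)$ by \eqref{small}, and on the third by \eqref{firstexit}. For the fourth kind, $\phi_n\ge0.09$ at the exit, so \eqref{age} gives an exit score of at least $c(x^*_i)^2$. The norm there is at most $C\sqrt W=o(1)$. Thus $\|x^*_{Z\setminus Z'}\|\le2\zeta$.

Every $i\in Z'$ is clean, and it can be selected at a time in $[T_0,3T_0]$ only during a short visit. Summing over the short visits of these coordinates, with $l$ denoting the length, Lemma \ref{swaps} gives
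\begin{align}
\sum_{t=T_0}^{3T_0}\|x^*_{Z'\cap\Omega_t}\|^2\le\sum l\,(x^*_i)^2\le 2W/\theta\le CJ^3.\label{busy}
\end{align}
During such a visit $(x^t_i)^2\le(2\mu l)^2(x^*_i)^2\le\mu l(x^*_i)^2$. So \eqref{busy} shows that $\|x^t_{Z'}\|=o(1)$ on $[T_0,3T_0]$. For $t\ge T_0$, equation \eqref{flow} also gives $|x^t_i|\le|x^*_i|+\mu^2|h^0_i|+\nu_i$ on $Z$, and $|h^t_i|\le\mu^2|h^0_i|+\nu_i$ off $Z$. Together these show that
\begin{align}
\|h^t-v\|\le3\zeta\qquad(T_0\le t\le3T_0).\label{stagnant}
\end{align}

\emph{Step 4: the selected scores must be large.} Call $u\in(T_0,3T_0]$ \emph{quiet} if $\|x^*_{Z'\cap\Omega_u}\|\le\zeta$. By \eqref{busy}, all but $n_0\le CJ^3/\zeta^2$ of these times are quiet. Fix a quiet time $t>2T_0$, and put $F=\Omega_t\setminus S$ and $k=|F|=|S\setminus\Omega_t|$.

Let $u\le t$ be quiet. The set $Z'\setminus(\Omega_u\cup\Omega_t)$ has at most $k$ elements, and $x^*$ has squared norm at least $X^2-6\zeta^2$ on it. So it contains some $i$ with $(x^*_i)^2\ge(X^2-6\zeta^2)/k$. At time $u$ this coordinate either has age one or is leaving a short visit. In both cases its score is at least $(1-\zeta)^2\theta(x^*_i)^2$, and it is rejected. Hence
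\begin{align}
\sigma^u_j\ge\tau:=(1-C\zeta)\theta X^2/k\qquad\text{for all }j\in\Omega_u.\label{tau}
\end{align}

\emph{Step 5: the scores on $F$ are too small.} Let $F'$ consist of the $j\in F$ that are selected throughout $[T_0,t]$. Any other $j\in F$ meets a quiet time during its current visit at an age $n\le n_0+1$. Its score then is at most $2n^2\theta\nu_j^2$ by \eqref{age}. By \eqref{tau} and \eqref{small},
\begin{align*}
|F\setminus F'|\,\tau\le2(n_0+1)^2\theta\beta^2=o(\theta).
\end{align*}

On $F'$, Lemma \ref{RIP} and \eqref{stagnant} show that $p^n$ and $q^n$ are within $C\zeta\epsilon$ in norm of $Gv$ and $Hv$, for $T_0\le n\le t$. By \eqref{flow}, both $a^t$ and $x^{t-1}$ are then within $C(\zeta\epsilon+\mu^2)$ of $Gv$ on $F'$. So $Hh^{t-1}=q^{t-1}-x^{t-1}$ is within $C(\zeta\epsilon+\mu^2)$ of $Dv$ on $F'$. The vectors $Gv$ and $Dv$ have norm at most $C\epsilon$ there. The hypothesis now gives
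\begin{align*}
|F'|\,\tau\le\sum_{j\in F'}\sigma^t_j\le(1-\gamma/4)\theta X^2+C(1+\lambda)(\epsilon+\mu^2)(\zeta\epsilon+\mu^2).
\end{align*}
The last term is at most $(C\zeta+o(1))\theta$, because $(1+\lambda)\mu^2\le\theta$. Adding the two estimates and using $X>1/2$, we get
\begin{align*}
1-C\zeta\le1-\gamma/4+C\zeta+o(1).
\end{align*}
This is false when $\zeta$ is a small enough multiple of $\gamma$.
\end{proof}

\begin{theorem}\label{upper}
Assume \eqref{regime}, let $0\le\eta\le(d/m)^{2-\gamma}$, and fix a set $S$ of size $s$. If $\rho\ge1+\gamma$, then with high probability ILAT satisfies
\begin{align*}
\|x^t-x^*\|\le C(1+b)\exp\Big(-\frac{c_\gamma\delta\,t}{\log(1/\delta)}\Big)\|x^0-x^*\|
\end{align*}
for every $x^*$ supported in $S$, every $s$-sparse $x^0$ and every $t$. If $\rho\ge2+\gamma$, the same holds for all $s$-sparse $x^*$ at once.
\end{theorem}

\begin{proof}
In either case Lemma \ref{extremes} and \eqref{theta} supply the hypothesis of Lemma \ref{contraction}. Apply that lemma to successive blocks of $T$ iterations, and use $\Phi(x^0)\le(1+\lambda)\|h^0\|$.
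\end{proof}

\subsection{False Fixed Points Below the Transition}

The constant in Theorem \ref{upper} for a fixed support cannot be improved. The converse needs no upper bound on the weight.

\begin{theorem}\label{lower}
Assume \eqref{regime}, let $\eta\ge0$, and suppose $\rho\le1-\gamma$. Fix a set $S$ of size $s$ and let $x^*=\mathbf 1_S/\sqrt s$. With high probability ILAT has an attracting fixed point whose support is disjoint from $S$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{gaussian} to $v=x^*$. Let $u_1,u_2$ be orthonormal eigenvectors of $\left(\begin{smallmatrix}1&\lambda/4\\ \lambda/4&0\end{smallmatrix}\right)$, with $u_1$ belonging to $\Lambda$. Put $r=\sqrt{(2-\gamma)L}$. For each sign, the expected number of $j\notin S$ with
\begin{align*}
\Gamma_ju_1\in[r,r+1],\qquad\pm\Gamma_ju_2\in[1,2]
\end{align*}
is $se^{(\gamma/2-o(1))L}$. So with high probability we can choose, from $\Gamma$ alone, a set $F$ of $s$ such indices, of which $\lfloor s/2\rfloor$ have the negative sign.

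Let $x=G_F^{-1}(Gv)_F$, extended by zero, and let $h=v-x$. Then $(Gh)_F=0$, so $x$ is a fixed point provided that $F$ is selected. By Lemma \ref{RIP}, $\|x\|\le C\epsilon$, and
\begin{align}
x-(Gv)_F\qquad\text{and}\qquad(Hh)_F-(Dv)_F=-D_Fx\label{errors}
\end{align}
both have norm $O(\epsilon^2)$.

We need entrywise bounds. By Lemma \ref{gaussian}, the conditional law of each vector in \eqref{errors} is invariant under orthogonal maps of $\mathbb R^F$ that fix $\Gamma_Fu_1$ and $\Gamma_Fu_2$. By our choice of $F$, unit vectors in the span of these two have entries $O(s^{-1/2})$. The orthogonal component has a uniformly random direction, whose entries are $O(\sqrt{\log d/s})$ with high probability. So the entries of \eqref{errors} are $O(\epsilon^2\sqrt{\log d/s})=o(\kappa)$. By \eqref{form} and \eqref{theta}, every score on $F$ is
\begin{align*}
(2-\gamma+o(1))\Lambda\kappa^2\ge(1+\gamma/2-o(1))\,\theta/s.
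\end{align*}

Now consider $F^c$. By Lemmas \ref{RIP} and \ref{gaussian}, $Gv$ and $Hv$ differ from $(1+o(1))v$ by entries of size $O(\sqrt{\log d/m})=o(s^{-1/2})$. The vectors $(Gx)_{F^c}$ and $(Hx)_{F^c}$ have norm $O(\epsilon\delta^{-1/2})$ and inner product $O(\epsilon^2)$ with $v$. Their conditional laws are invariant under orthogonal maps of $\mathbb R^{F^c}$ that fix $v$ and the two columns of $(P^\perp\Gamma)_{F^c}$. Those columns are orthogonal to $v$, have entries $O(\sqrt{\log d})$, and have Gram matrix $(I+o(1))d$. The same argument bounds the entries of $(Gx)_{F^c}$ and $(Hx)_{F^c}$ by
\begin{align*}
C\epsilon^2s^{-1/2}+C\epsilon\delta^{-1/2}\sqrt{\log d/d}=o(s^{-1/2}).
\end{align*}
So every score off $F$ is at most $(1+o(1))\theta/s$.

Thus $F$ is selected with a strict margin. Near $x$ the iteration is gradient descent on $\mathbb R^F$, which contracts to $x$.
\end{proof}

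The function $b\mapsto(\delta+b)/(1+\sqrt{1+b^2/4})$ increases from $\delta/2$ to $2$. Solving $\rho=1$ at the two ends identifies the best weights.

\begin{corollary}\label{best}
Under \eqref{regime}, consider convergence from every starting point for all signals on a fixed support of size $s$. For IHT the sharp threshold is
\begin{align*}
m=\big(2sd^2\log(d/s)\big)^{1/3}.
\end{align*}
For ILAT with $\eta/\eta_c\to\infty$ and $\eta\le(d/m)^{2-\gamma}$ it is
\begin{align*}
m=\big(\tfrac12sd\log(d/s)\big)^{1/2}.
\end{align*}
No weight $\eta\ge0$ has a lower threshold, and every $\eta=O(\eta_c)$ has a higher one.
\end{corollary}

A bounded weight multiplies $\rho$ by only $1+O(\sqrt\delta)$. So for small $\delta$, the whole gain lies beyond the range $\eta\le1$ of the convergence theorem in \cite{Ashbrock}.

\section{The Critical Weight}\label{critical}

A false fixed point does harm only if the iterates reach it. We now take $x^0=0$ and show that the weight can decide whether they do.

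\subsection{Recovery Above the Critical Weight}

When $\lambda>1$, a wrong coordinate acquires a negative score once the interference that brought it in has decayed. The selected set then always contains a recent arrival with a low score. This arrival is outranked by every coordinate of the signal that stands above the interference, so all such coordinates are selected too.

\begin{theorem}\label{supercritical}
Assume \eqref{regime} and fix $r\ge1$. Suppose that $b\ge1+\gamma$ and $b^2s\log^3d=o(m)$. With high probability, ILAT started at the origin satisfies
\begin{align*}
\|x^t-x^*\|\le2(1-\delta/3)^t\|x^*\|\qquad\text{for all }t\ge0,
\end{align*}
for every $(1-\gamma)s$-sparse $x^*$ of dynamic range at most $d^r$.
\end{theorem}

\begin{proof}
Let $S=\supp x^*$, $\|x^*\|=1$ and $\Omega_0=\emptyset$. Put $T=\lceil(r+3)\mu^{-1}\log d\rceil$ and $J=\mu T$. By hypothesis $\lambda\ge1+\gamma/2$, and $\zeta:=\sqrt{\lambda J\epsilon}\to0$.

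A tilde will denote multiplication by $(1-\mu)^{-t}$, as in $\tilde h^t=(1-\mu)^{-t}h^t$. Let $l_i(t)$ be the last time, up to and including $t$, at which $i$ is absent. Then \eqref{flow} becomes
\begin{align}
\tilde h^t=x^*+z^t-\frac\mu{1-\mu}\sum_{u=1}^tP_{\Omega_u\cap\dots\cap\Omega_t}\tilde p^{\,u-1},\label{rescaled}
\end{align}
where $z^t_i=((1-\mu)^{-l_i(t)}-1)x^*_i$. We prove by induction that $\|z^t\|\le\zeta$ for $t\le T$. We have $z^0=0$.

Assume the claim up to time $t-1$, and define
\begin{align*}
\tilde\nu=\max_{u<t}\max(|\tilde p^u|,|\tilde q^u|),\qquad
\Delta=\max_{u<t}\max(|\tilde p^u-p^0|,|\tilde q^u-q^0|).
\end{align*}
Each $z^u_i$ has constant sign and non-decreasing magnitude. So Lemma \ref{maximal} applied to \eqref{rescaled} gives $\|\Delta\|_{(s)}\le C\epsilon(\zeta+J\|\tilde\nu\|_{(s)})$. Also $\|\tilde\nu\|_{(s)}\le C\epsilon+\|\Delta\|_{(s)}$. Hence
\begin{align}
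\|\tilde\nu\|_{(s)}\le C\epsilon,\qquad\|\Delta\|_{(s)}=o(\epsilon).\label{steady}
\end{align}
Call $j\notin S$ \emph{regular} if $\tilde\nu_j\le K\kappa$ and $\Delta_j\le\kappa/K^2$. If $K\ge256$ is large enough in terms of $\gamma$, then \eqref{steady} shows that fewer than $\gamma s$ indices outside $S$ are irregular. Since $|S|\le(1-\gamma)s$, each of $\Omega_1,\dots,\Omega_t$ contains a regular index.

\emph{Step 1: selected scores are positive.} Lemma \ref{extremes} gives $3s$ indices outside $S$ with $p^0_j,q^0_j\ge\kappa/4$. Fewer than $s$ of them have $\Delta_j>\kappa/8$, and at most $s$ lie in $\Omega_{u-1}$. Comparing with the remaining ones, for $1\le u\le t$ we get
\begin{align}
\sigma^u_j\ge\theta(1-\mu)^{2(u-1)}\kappa^2/64\qquad\text{for all }j\in\Omega_u.\label{floor}
\end{align}

\emph{Step 2: regular indices are expelled.} If a regular $j$ enters at time $u$, then \eqref{floor} forces $|\tilde p^{\,u-1}_j|\ge\kappa/(64K)$. As $\Delta_j\le\kappa/K^2$, the sequence $\tilde p_j$ keeps its sign and stays above $\kappa/(128K)$ in magnitude. After $n$ steps of the visit, \eqref{rescaled} shows that $x_j$ has this same sign and that $|\tilde x_j|\ge n\mu\kappa/(128K)$. Its next score is
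\begin{align*}
\big((1-\mu)x_j+\mu p_j\big)\big((1-\mu-\lambda)x_j+\mu p_j+\lambda q_j\big).
\end{align*}
This is negative once $(\lambda-1)|\tilde x_j|>(\lambda+1)K\kappa$, and then $j$ is rejected by \eqref{floor}. So up to time $t$, visits of regular indices last at most $C_\gamma/\mu$ steps.

\emph{Step 3: large coordinates of the signal are selected.} Fix $1\le t'\le t$ and a regular $j\in\Omega_{t'}$, whose visit began at time $u$. Put $\psi=(1-\mu)^{u-1}$. By Step 2, $\psi\le C_\gamma(1-\mu)^{t'}$. Suppose that $i\in S$ satisfies
\begin{align}
|x^*_i|>C_1\lambda J\psi(\tilde\nu_i+K\kappa),\label{large}
\end{align}
where $C_1$ is a large absolute constant. Take $x^*_i>0$ by symmetry.

Consider a time in $[u,t']$ at which $i$ has age $n$. The last term of \eqref{flow} is at most $n\mu\psi\tilde\nu_i\le2J\phi_n\psi\tilde\nu_i$ in magnitude. Hence $a_i\ge0.99\,\phi_nx^*_i$. Likewise $(Hh)_i\ge(1-\phi_{n-1})x^*_i-3J\psi\tilde\nu_i$. Since $\lambda\ge1$, these give $a_i+\lambda(Hh)_i\ge0.9\,x^*_i$. The score of $i$ is thus at least $\frac12\phi_n(x^*_i)^2$.

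If $j$ has age $n'$ at the same time, then \eqref{flow} bounds its score by $(1+2\lambda)\phi_{n'}(\psi K\kappa)^2$. So $i$ outranks $j$ whenever $n\ge n'$. That inequality holds at time $u$, where $n'=1$, and it persists as long as both are selected. It follows that $i\in\Omega_{t'}$.

We have shown that \eqref{large} fails whenever $i\in S\setminus\Omega_{t'}$. Taking $t'=l_i(t)$ when this is positive gives $|z^t_i|\le C_\gamma\lambda J(\tilde\nu_i+K\kappa)$. So $\|z^t\|\le C_\gamma\lambda J\epsilon\le\zeta$, which closes the induction. By \eqref{rescaled},
\begin{align}
\|h^t\|\le2(1-\mu)^t\qquad(t\le T).\label{approx}
\end{align}

\emph{Step 4: the support locks in.} The smallest non-zero magnitude in $x^*$ is $\xi\ge d^{-r-1}$, and $\lambda\le d$. So $\|h^T\|=o(\xi/\lambda)$. Whenever $\|h^{t-1}\|\le\|h^T\|$, the scores on $S$ are at least $(1-o(1))\xi^2$ and all other scores are $o(\xi^2)$. Then $S\subset\Omega_t$, so $h^t=P_{\Omega_t}(I-\mu G)h^{t-1}$. Lemma \ref{RIP} gives $\|h^t\|\le(1-\mu/2)\|h^{t-1}\|$, and induction completes the proof.
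\end{proof}

The dynamic range was used only in the last step. By \eqref{approx}, every $(1-\gamma)s$-sparse signal is approximated to relative error $d^{-r}$ at time $T$.

\subsection{Failure Below the Critical Weight}

When $\lambda<1$, the wrong coordinates chosen in the first step can stay forever. We will build a signal with one large entry, which determines that first choice, and several small entries, which hold it in place. The next lemma finds the small entries.

\begin{lemma}\label{pattern}
There is $c_0>0$ with the following property. Assume \eqref{regime}, $4\le s\le d^{c_0}$ and $s^2\log^3d=o(m)$, and put $k=\lfloor s/2\rfloor-1$. With high probability, for every $\Omega$ of size $s$ and every $\varsigma\in\{\pm1\}^\Omega$ there is a set $M\subset\Omega^c$ of size $k$ such that $v=\mathbf 1_M/\sqrt k$ satisfies
\begin{align*}
\varsigma_j(Gv)_j\ge c\kappa,\qquad\varsigma_j(Hv)_j\ge c\kappa\qquad(j\in\Omega).
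\end{align*}
\end{lemma}

\begin{proof}
Fix $\Omega$ and $\varsigma$, and apply Lemma \ref{gaussian} to the coordinate basis of $\mathbb R^\Omega$. Consider the rows $\Gamma_i$, $i\notin\Omega$, whose inner product with $(\varsigma,0)/\sqrt s$ lies in $[\sqrt{\log d},\sqrt{\log d}+1]$. Their expected number is $d^{1/2-o(1)}$, so there are at least $d^{1/3}$ of them except with probability $\exp(-d^{1/3})$. From them form at least $d^{1/4}$ disjoint groups $M$ of size $k$. For each group,
\begin{align*}
k^{-1/2}\sum_{i\in M}\Gamma_i=\alpha(\varsigma,0)+g,\qquad\alpha=(1+o(1))\sqrt{(k/s)\log d}.
\end{align*}
Here $g$ is a centered Gaussian vector with covariance at most $I$, independently across groups. With probability at least $1/2$ we have $\|g\|_\infty\le C\sqrt{\log s}\le\alpha/4$, provided $c_0$ is small. Some group has this property except with probability $2^{-d^{1/4}}$. This allows a union bound over $\Omega$ and $\varsigma$.

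For such a group, the $O(\epsilon)$ term in Lemma \ref{gaussian} contributes $O(\epsilon\sqrt s\,\alpha)=o(\alpha)$. Therefore $\sqrt m\,\varsigma_j(Gv)_j\ge0.7\alpha$ and $\sqrt m\,|(Dv)_j|\le0.2\alpha$. The claim follows because $H=G+D$.
\end{proof}

\begin{theorem}\label{subcritical}
Under the hypotheses of Lemma \ref{pattern}, suppose that $0\le b\le1-\gamma$ and $\rho\le c_\gamma$. With high probability there is an $s/2$-sparse signal of dynamic range at most $d^9$ to which ILAT, started at the origin, does not converge. The selected set never changes, and it contains only one coordinate of the signal.
\end{theorem}

\begin{proof}
Let $w$ be the first standard basis vector. For $j\ne1$ put
\begin{align*}
p_j=G_{j1},\qquad q_j=H_{j1},\qquad\bar\sigma_j=\mu p_j(\mu p_j+\lambda q_j).
\end{align*}
Lemma \ref{RIP} gives $|p_j|,|q_j|\le C\kappa$. Let $F$ index the $s-1$ largest $\bar\sigma_j$, let $\tau$ be the smallest of these, and put $\Omega=F\cup\{1\}$. Lemma \ref{extremes} gives $\tau\ge\theta\kappa^2/16$. So for $j\in F$, with $\varsigma_j=\sign p_j$,
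\begin{align}
\varsigma_jp_j\ge c\kappa,\qquad\varsigma_j(\mu p_j+\lambda q_j)\ge c(\mu+\lambda)\kappa.\label{aligned}
\end{align}
Set $\varsigma_1=1$, take $v$ from Lemma \ref{pattern}, and define $x^*=\Xi w+v$ with $\Xi=d^8$. We show by induction that $\Omega_t=\Omega$ for all $t\ge1$.

\emph{Step 1: the scores $\bar\sigma_j$ are separated.} They are the diagonal entries of a symmetric matrix $Q$ on $w^\perp$, namely the symmetric part of $\mu p(\mu p+\lambda q)^*$. This matrix has rank at most two and a rotation invariant law, and $\|Q\|\ge\tau\ge\theta/d$. For $i\neq j$ we can write $Q_{ii}-Q_{jj}=2\langle g',Qg\rangle$ with fixed orthonormal $g,g'$.

A coordinate of a uniformly random unit vector is below $d^{-3}$ in magnitude with probability $O(d^{-5/2})$. Hence, with that failure probability, $\|Qg\|\ge d^{-3}\|Q\|$. The projection of $g$ on the range of $Q$ has norm below $1/2$ except with exponentially small probability, so the part of $Qg$ orthogonal to $g$ has norm at least $\|Qg\|/2$. Its direction is uniform. Applying the coordinate bound again and summing over pairs, we find that with high probability all the $\bar\sigma_j$ differ by at least $\theta d^{-7}$.

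At time one the scores for $j\ne1$ are $\Xi^2\bar\sigma_j+O(\theta\Xi)$. So the indices in $F$ outrank those outside $\Omega$ at that time.

\emph{Step 2: the trajectory on $\Omega$.} As long as $\Omega$ has been selected at all earlier times,
\begin{align*}
a^t_\Omega=\mu\sum_{n<t}(I-\mu G_\Omega)^n(Gx^*)_\Omega.
\end{align*}
Both factors of each score are then linear in $x^*$, so we treat $\Xi w$ and $v$ separately. We use that $\|G_\Omega-I\|\le C\epsilon$ and $\epsilon^2\log d=o(\kappa)$. The first of these gives $\|(I-\mu G_\Omega)^n-(1-\mu)^nI\|\le Cn\mu\epsilon(1-\mu/2)^{n-1}$, and so
\begin{align}
\mu\sum_{n<t}(I-\mu G_\Omega)^n=\phi_t(I+O(\epsilon))\qquad\text{for all }t.\label{resolvent}
\end{align}

Thus $v$ contributes $\phi_t((Gv)_j+o(\kappa))$ to $a^t_j$ for $j\in F$. It contributes $(Hv)_j-\phi_{t-1}(Gv)_j+o(\kappa)$ to $(Hh^{t-1})_j$. Since $\lambda\le1-\gamma/2$, its contributions to both factors of $\sigma^t_j$ have sign $\varsigma_j$ and magnitude at least $c_\gamma\phi_t\kappa$.

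For $\mu t\le30\log d$, the error due to $\Xi w$ is
\begin{align*}
\Xi(I-\mu G_\Omega)^tw=\Xi(1-\mu)^t\Big(w-\frac{\mu t}{1-\mu}(G_\Omega-I)w+O((\mu t\epsilon)^2)\Big).
\end{align*}
Put $\Xi_t=\Xi(1-\mu)^{t-1}$. The contributions of $\Xi w$ to the two factors of $\sigma^t_j$ are then
\begin{align*}
\Xi_t\,\mu t\,(p_j+o(\kappa)),\qquad
\Xi_t\big(\mu p_j+\lambda q_j+(1-\lambda)(t-1)\mu p_j+o((\mu t+\lambda)\kappa)\big).
\end{align*}
By \eqref{aligned} these also have sign $\varsigma_j$. For $\mu t>30\log d$, the error due to $\Xi w$ has norm at most $\Xi(1-\mu/2)^{t-1}=O(d^{-7})$. This is negligible, and we set $\Xi_t=0$. In both cases
\begin{align}
\sigma^t_j\ge(1-o(1))\,t\,\Xi_t^2\tau+c_\gamma\phi_t^2\kappa^2\qquad(j\in F).\label{inside}
\end{align}

\emph{Step 3: no other index enters.} For $i\notin\Omega$ the same expansions give
\begin{align*}
(Gh^{t-1})_i&=\Xi_t(p_i+o(\kappa))+O(s^{-1/2}),\\
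(Hh^{t-1})_i&=\Xi_t(q_i+o(\kappa))+O(s^{-1/2}).
\end{align*}
Since $\bar\sigma_i\le\tau$ and $\theta\kappa^2\le16\tau$,
\begin{align}
\sigma^t_i\le(1+o(1))\Xi_t^2\tau+C\theta\big(\Xi_t\kappa s^{-1/2}+s^{-1}\big)\le\tfrac32\Xi_t^2\tau+C\theta/s.\label{outside}
\end{align}
For $2\le t\le1/\mu$, the bound \eqref{inside} exceeds \eqref{outside} because $\Xi_t\ge\Xi/3$. For $t>1/\mu$ it does so because $\phi_t\ge1/2$ and $\theta/s\le C\rho\kappa^2$, with $\rho$ small.

Finally, $a^t_1=(1+o(1))\phi_t\Xi$ by \eqref{resolvent}, and $(Hh^{t-1})_1=(1+o(1))\Xi_t+O(1)$. So $\sigma^t_1\ge c\theta\Xi^2$ for all $t\ge1$, which also exceeds \eqref{outside}. Hence $\Omega_t=\Omega$ for all $t$, and the support of $v$ is never selected.
\end{proof}

For $b\le1$ we have $\rho\le m^2/(sdL)$. The two theorems therefore locate the critical weight exactly.

\begin{corollary}
Let $4\le s\le d^{c_0}$, $s^2\log^3d=o(m)$ and $m\le c_\gamma\sqrt{sd\log d}$. Consider the event that ILAT, started at the origin, recovers every $s/2$-sparse signal of dynamic range at most $d^9$. Its probability tends to zero if $0\le\eta\le(1-\gamma)\eta_c$. It tends to one if $(1+\gamma)\eta_c\le\eta=O(\eta_c)$.
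\end{corollary}

For IHT, Theorem \ref{subcritical} gives failure all the way up to $m=c(sd^2\log d)^{1/3}$.

\section{Removing the False Fixed Points}\label{variant}

The false fixed points arise because the score in \eqref{normal} carries the factor $a_i$, which is small for a missing coordinate. We can remove that factor by ranking the entries of the look ahead point itself. Let $\Omega_t$ index the $s$ largest magnitudes in $\ell^t=a^t-\eta\nabla f(a^t)$, and keep $x^t=P_{\Omega_t}a^t$ as before. This restriction appears in \cite{Ashbrock} as a comparison point within the proofs. Used as a rule, it attains the optimal order of measurements for stable uniform recovery \cite{FR}.

\begin{theorem}
Suppose $m/d\to0$ and $m\ge C_\gamma s\log(ed/s)$. Use the rule above with $\eta=(1-\mu)/(2\omega)$, which equals $(2+o(1))\eta_c$. With high probability, for every $(1-\gamma)s$-sparse $x^*$ and every $s$-sparse $x^0$, the iterates converge to $x^*$, and the error is halved every $\lceil1/\mu\rceil$ iterations.
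\end{theorem}

\begin{proof}
Lemmas \ref{spectrum}, \ref{RIP}, \ref{maximal} and \ref{window} need only $\delta\to0$ and $\epsilon\le c$. Use the notation of Section \ref{above} with $S=\supp x^*$ and $T=\lceil1/\mu\rceil$. Since the bound is claimed for every starting point, it suffices to treat one block. Our choice of $\eta$ gives
\begin{align*}
\ell^t=x^*+\mu p^{t-1}+(1-\mu)q^{t-1},\qquad\text{so}\qquad|\ell^t-x^*|\le\nu.
\end{align*}
Each $\Omega_t$ with $t\ge1$ has at least $\gamma s$ indices outside $S$, and one of them has $|\ell^t_j|\le\beta/\sqrt{\gamma s}$. So a coordinate $i\in S$ that is rejected at some time in $[1,T]$ has $|x^*_i|\le\nu_i+\beta/\sqrt{\gamma s}$. The norm $X'$ of $x^*$ on all such coordinates is at most $2\beta/\sqrt\gamma$.

Now $X\le\|h^0\|+X'$, so Lemma \ref{window} gives $\beta\le C\epsilon\|h^0\|$ once $\epsilon\le c_\gamma$. Applying \eqref{flow} from time zero to the coordinates that are never rejected in $[1,T]$, and from the last rejection to the others, we get
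\begin{align*}
\|h^t\|\le(1-\mu)^t\|h^0\|+X'+2\beta\le\big((1-\mu)^t+C\epsilon/\sqrt\gamma\big)\|h^0\|
\end{align*}
for $t\le T$. At $t=T$ the factor is below $1/2$ when $C_\gamma$ is large.
\end{proof}

\section{Conclusions}

Look ahead thresholding helps in two ways. It makes it easier for a missing coordinate to enter, and this moves the exact threshold for global convergence from $(2sd^2L)^{1/3}$ to $(sdL/2)^{1/2}$ measurements. Above $\eta_c=\frac18(d/m)^{3/2}$ it also expels wrong coordinates, and this allows recovery from the origin with about $s\log^3d$ measurements. Both effects need weights that grow with $d/m$, which is why an analysis of bounded weights cannot see them. The relation $\lambda=1$ gives a form of the critical weight that can be computed from the matrix, namely $d/(4\tr(A^*A-(A^*A)^2))$.

Several questions remain. Our results are asymptotic and noiseless, so they do not predict the numerical curves of \cite{Ashbrock} at $m/d=1/2$. For all supports at once, we have placed the transition only between $\rho=1$ and $\rho=2$. We have no convergence result for weights of order $(d/m)^2$ or more from arbitrary starting points. Finally, we do not know whether Theorem \ref{supercritical} needs its bound on the dynamic range, or the gap between the sparsity and the thresholding level.

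\end{document}
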